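# The Computational Limits of Multi-Source Transfer Learning in Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-source transfer learning aims to make $m$ relevant source samples of size $N$ act as one sample of size $mN$. We determine how much of this pooling is possible in polynomial time, for $k$-sparse high-dimensional regression with $L\le k$ sources and unknown, source-specific design covariances. When an unknown set of $m$ sources resembles the target, the sources contribute a squared error of $(k/N)\min\{1,\sqrt L/m\}$, in place of the oracle value $k/(mN)$. When the target is only a mixture of the sources, the contribution is $(k/N)\min\{1,\sqrt L/m+k^2/N\}$. We construct estimators that attain these rates with no separation condition. Under the bipartite planted clique conjecture, no polynomial-time estimator improves on them by a polynomial factor, although exhaustive search can. This answers, conditionally, a question of Xiong, Guo and Cai: no efficient method matches the Trans-Lasso rate under general source mixing, and for $k\ge\sqrt N$ the unpooled rate of their GART estimator is already optimal.

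*Keywords:* Multi-Source Data; Source Mixing; Covariate Shift; Debiased Lasso; Computational Lower Bounds

## 1 Introduction

Transfer learning supplements a small target sample with data from other populations. Much of its appeal lies in pooling: many relevant sources should be worth much more than one. In practice, the analyst rarely knows which sources are relevant or how to weight them. We study the cost of this ignorance in $k$-sparse linear regression with $p$ covariates, $n$ target observations, and $L$ sources of $N$ observations each.

One line of work assumes that $m$ *informative* sources have coefficients close to those of the target. If their identities are known, the Oracle Trans-Lasso of Li, Cai and Li (2022) has source error $k\log p/(mN)$, which is minimax optimal. He et al. (2024) obtain this rate under heterogeneous covariances when all sources are informative and $N\gtrsim L^2k\log p$. If the identities are unknown, the pooled guarantees of Li, Cai and Li (2022) and Tian and Feng (2023) require separation conditions, under which informative sources can be told apart from the others.

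A second line assumes only that the target is close to a convex combination of the sources. The GART estimator of Xiong, Guo and Cai (2023) combines separate Lasso fits. Its source error bound is $k\log p/N$, however many sources enter the mixture. Its authors suggest debiasing as a remedy, and ask whether the Trans-Lasso rate can be matched under source mixing.

### 1.1 Results and contributions

We find the optimal polynomial-time rate in both models. The table gives the source contribution to the squared error, without logarithms. For a mixture, $m$ is the effective number of sources used.

| | Informative sources | Source mixing |
|---|---|---|
| Separate Lasso fits | $\frac kN$ | $\frac kN$ |
| **Optimal in polynomial time** (Theorems 1–3) | $\frac kN\min\{1,\frac{\sqrt L}m\}$ | $\frac kN\min\{1,\frac{\sqrt L}m+\frac{k^2}N\}$ |
| Exhaustive search (Proposition 1) | $\frac k{mN}+\frac LN$ | $\frac k{mN}+\frac{k^2}{N^2}$ |

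The upper bounds are unconditional. The computational lower bounds assume the bipartite planted clique conjecture, and they reveal two distinct barriers.

The first comes from not knowing the weights. Even when a constant fraction of the sources have exactly the target distribution, an efficient method gains only a factor $\sqrt L$ from pooling.

The second comes from not knowing the covariances, and it remains when the weights are given. It limits the gain under source mixing to $\max\{1,N/k^2\}$. It also shows that the site limit $L\lesssim N/k^2$ for averaging debiased Lassos (Lee et al., 2017) is a computational necessity when the sites have different coefficients.

Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) study statistical limits of adapting to unknown sources. The barriers here are computational. Our first reduction adapts the rotation method that Brennan and Bresler (2020) used for sparse mixtures and robust sparse mean estimation. Our second plants a hidden confounder, of the kind used by Cai and Guo (2017), in many regressions at once. The closest result to it is that of Xie and Huang (2026), who give evidence of a computational barrier for testing one linear functional in a single regression.

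### 1.2 Notations

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_{\max}$ the largest absolute entry, and $\Delta_L$ the probability simplex. The vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere, and $\mathbf 1_J$ is the indicator of $J$. We write $\lesssim$ for inequality up to a constant and $\lessapprox$ for inequality up to a constant times a fixed power of $\log p$. Throughout, $p$ is sufficiently large.

An event holds *with high probability* (w.h.p.) if it fails with probability at most $p^{-a}$, where $a$ can be made arbitrarily large by adjusting constants. We take union bounds over polynomially many such events without comment.

## 2 Model definition

We observe independent samples from the models
$$Y_i^{(l)}=(X_i^{(l)})^\top b^{(l)}+\epsilon_i^{(l)},\qquad 0\le l\le L.$$
The target is $l=0$, with $n$ observations and coefficient $\beta^*=b^{(0)}$. Each source has $N$ observations. Put $B=[b^{(1)},\dots,b^{(L)}]$.

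### 2.1 Source mixing

The class $\mathcal M(m,\alpha)$ contains the models for which some $\gamma\in\Delta_L$ satisfies
$$\|\gamma\|^2\le 1/m,\qquad \|\beta^*-B\gamma\|^2\le\alpha .$$
Equal weights on $m$ sources are an example, and $m=1$ allows all weights. The associated rate is
$$\Psi_{\mathcal M}=\min\left\{\frac kn,\ \ \alpha+\frac Ln+\frac kN\min\Big\{1,\frac{\sqrt L}m+\frac{k^2}N\Big\}\right\}.$$

### 2.2 Informative sources

The class $\mathcal T(m,h)$ contains the models in which at least $m$ sources satisfy $\|b^{(l)}-\beta^*\|_1\le h$. The other sources may be at any distance from the target. The associated rate is
$$\Psi_{\mathcal T}=\min\left\{\frac kn,\ \ \frac h{\sqrt n}+\frac1n+\frac kN\min\Big\{1,\frac{\sqrt L}m\Big\}\right\}.$$

## 3 Estimation

Both estimators use the sparsity bound $k$. Neither uses $m$, $\alpha$, $h$, the weights or the covariances. The constants $C,C_0,C_1,C_2$ are sufficiently large in terms of the eigenvalue bound in Assumption 1.

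### 3.1 Common steps

Split each source sample into $O(\log p)$ folds of size $\nu\asymp N/\log p$. Every step that reads source data uses a fresh fold, written $(\mathbf X,\mathbf Y)$. Set
$$\mu^2=\frac{C_1\log p}{\nu},\qquad t=C_2\sqrt L\,\mu^2\log p,\qquad d=\lceil k\sqrt L\rceil .$$
The *pilot* $\check b^{(l)}$ keeps the $k$ entries of largest magnitude in a Lasso fit for source $l$. The pilots form the columns of $\check B$.

For a subspace $\mathcal V\subset\mathbb R^p$ and a sample of size $n'$, define $\mathrm{Fit}(\mathcal V)=\hat w+\hat\delta$, where
$$(\hat w,\hat\delta)\in\arg\min_{w\in\mathcal V,\ \delta\in\mathbb R^p}\ \frac1{n'}\|\mathbf Y-\mathbf X(w+\delta)\|^2+2\lambda\|\delta\|_1,\qquad\lambda=C\sqrt{\frac{\log p}{n'}} .$$
To *select* from a list means to take the member with the smallest residual sum of squares on fresh data.

Both algorithms end with a *target step* applied to a list of subspaces. On half of the target sample, compute the Lasso and compute Fit for each subspace. On the other half, select among these vectors. If an earlier step is infeasible or the folds run out, return the target Lasso.

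### 3.2 The estimator for source mixing

We extend the debiasing programs of Zhang and Zhang (2014) and Javanmard and Montanari (2014) to a block $J$ of at most $d$ coordinates. Source $l$ finds $Z\in\mathbb R^{\nu\times|J|}$ and a symmetric matrix $H$ such that $A=Z^\top\mathbf X/\nu-\mathbf I_{J\cdot}$ satisfies
$$\|Z\|^2\le C\nu,\qquad\|A\|_{\max}\le\mu,\qquad A^\top A\preceq\mu^2d\,\mathbf I+H,\qquad\|H\|_{\max}\le\mu^2\sqrt d. \tag{1}$$
Here $\mathbf I_{J\cdot}$ consists of the rows of the identity indexed by $J$. By a Schur complement, (1) is a semidefinite program. Its last two constraints control the total bias on the block. The *correction* on $J$ is
$$\tilde u_l=Z^\top(\mathbf Y-\mathbf X\check b^{(l)})/\nu .$$
We write $Z_{lj}$ for the column of source $l$ that corresponds to coordinate $j$.

**Algorithm 1.**

1. If $k^2\log^{C_0}p>N$, put $\widehat B=\check B$ and go to Step 4. Otherwise put $J=\{1,\dots,p\}$ and $\hat\sigma_l^2=\|\mathbf Y-\mathbf X\check b^{(l)}\|^2/\nu$.
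2. While $|J|>d$, cut $J$ into $\lceil|J|/d\rceil$ blocks of size at most $d$. Compute the corrections for all blocks, using one fold per source. Retain the coordinates with
$$Q_j=\sum_{l=1}^L\big(\tilde u_{lj}^2-\hat\sigma_l^2\|Z_{lj}\|^2/\nu^2\big)\ge t .$$
3. Compute corrections on the final $J$. Extend them by zero and add them to the pilots to obtain $\widehat B$.
4. Apply the target step to the span of the columns of $\check B$ and $\widehat B$.

Thresholding a sum of squares is the group thresholding used for Gaussian means by Collier and Dalalyan (2017). Repeated elimination is needed here because the remaining bias can make many null coordinates look active.

### 3.3 The estimator for informative sources

This algorithm avoids debiasing, and so it still gains from pooling when $k\gg\sqrt N$.

**Algorithm 2.**

1. Let $I_l$ be the support of $\check b^{(l)}$.
2. Repeat the following $\lceil C\log p\rceil$ times. Each source computes
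$$\hat g_l=\mathbf X^\top(\mathbf I-P_l)\mathbf Y/(\nu-|I_l|),$$
where $P_l$ projects onto the columns of $\mathbf X$ in $I_l$. It computes a copy $\hat g_l'$ on another fold. Add to $I_l$ every $j$ with $|\hat g_{lj}|\ge2\mu$ or $Q_j=\sum_{l'}\hat g_{l'j}\hat g'_{l'j}\ge t$.
3. Let $\hat b^{(l)}$ be the least squares estimator on $I_l$.
4. For each pair of sources $i,l$, let $\delta_{li}$ minimize $\|\delta\|_1$ subject to $\|\check b^{(l)}-\check b^{(i)}-\delta\|\le2\sqrt k\mu$. Let $M_i$ have columns $\hat b^{(l)}-\check b^{(i)}-\delta_{li}$ for $1\le l\le L$.
5. Let $\mathcal V_i$ be spanned by $\check b^{(i)}$ and the left singular vectors of $M_i$ with singular value above $2\sqrt{kt}$. Compute $\theta_i=\mathrm{Fit}(\mathcal V_i)$ on source $i$.
6. Apply the target step to the $2L$ lines spanned by the vectors $\theta_i$ and $\check b^{(i)}$.

In Step 5 each source acts as a provisional target. The real target then only has to correct and compare $2L$ candidates.

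## 4 Theoretical analysis

### 4.1 Model assumptions

The classes $\mathcal M$ and $\mathcal T$ are understood to include Assumption 1.

**Assumption 1.** For $0\le l\le L$, we have $X_i^{(l)}\sim\mathcal N(0,\Sigma^{(l)})$, with eigenvalues in $[1/\kappa,\kappa]$ for a fixed $\kappa>1$. The errors are $\mathcal N(0,\sigma_l^2)$ with $\sigma_l\le1$, independent of the covariates. Also $\|b^{(l)}\|_0\le k$ and $\|b^{(l)}\|\le p$.

**Assumption 2.** $L\le k$ and $k\log^{C_0}p\le n\le N\le p$.

The condition $L\le k$ is the range in which the cost $L/n$ of learning mixture weights is below the target-only rate. The next assumption is used only for the lower bounds. It is the bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3).

**Assumption 3.** Under $H_0$, an $n_1\times n_2$ matrix has independent Bernoulli$(1/2)$ entries. Under $H_1$, the entries in $R_1\times R_2$ are reset to one, where $R_1,R_2$ are uniformly random sets of sizes $s_1,s_2$. Consider any sequence in which $n_1,n_2\to\infty$ are polynomially related and $s_i=o(\sqrt{n_i})$ for $i=1,2$. Along it, no randomized polynomial-time test has both error probabilities tending to zero.

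As is customary, algorithms are given the size parameters, and we ignore the rounding of real numbers; see Ma and Wu (2015).

### 4.2 Theoretical properties

**Theorem 1.** *Under Assumption 2, Algorithm 1 runs in polynomial time. For every model in $\mathcal M(m,\alpha)$, its output satisfies $\|\hat\beta-\beta^*\|^2\lessapprox\Psi_{\mathcal M}$ w.h.p.*

**Theorem 2.** *Under Assumption 2 and $N\ge k\sqrt L\log^{C_0}p$, Algorithm 2 runs in polynomial time. For every model in $\mathcal T(m,h)$, its output satisfies $\|\hat\beta-\beta^*\|^2\lessapprox\Psi_{\mathcal T}$ w.h.p.*

Say that an estimator *attains* $r$ on a class if, for all large $N$, its squared error is at most $r$ with probability at least $0.9$ under every member of the class.

**Theorem 3.** *Suppose that Assumption 3 holds. Let the parameters depend on $N\to\infty$ and satisfy Assumption 2 together with*
$$1\le m\le L/64,\qquad Lk^2\le p\le L^{O(1)}. \tag{2}$$
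*For every $\varepsilon>0$, no polynomial-time estimator attains $p^{-\varepsilon}\Psi_{\mathcal M}$ on $\mathcal M(m,\alpha)$, and none attains $p^{-\varepsilon}\Psi_{\mathcal T}$ on $\mathcal T(m,h)$.*

The two barriers have simple explanations. With known weights, a coordinate can be detected once its total squared signal across sources exceeds $1/N$. With unknown weights, a sum of squares detects it only above $\sqrt L/N$. Separately, efficient debiasing leaves a bias of about $k/N$ per coordinate, which costs $k^3/N^2$ over $k$ coordinates. Theorem 3 says that no efficient method avoids either loss. In its hard instances, all covariances tend to the identity in operator norm.

The next result shows that these losses are due to computation.

**Proposition 1.** *Under Assumption 2, there are exponential-time estimators whose squared errors are, w.h.p.,*
$$\lessapprox\ \alpha+\frac Ln+\frac k{mN}+\frac{k^2}{N^2}\quad\text{on }\mathcal M(m,\alpha),\qquad\qquad\lessapprox\ \frac1n+\frac LN+\frac k{mN}\quad\text{on }\mathcal T(m,0).$$

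The second barrier also governs meta-analysis with known weights.

**Corollary 1.** *Suppose that there is no target sample and that the estimand $\bar b=L^{-1}\sum_lb^{(l)}$ is $k$-sparse. Take $n=N$ in Assumption 2, and put*
$$\Psi=\frac kN\min\Big\{1,\frac1L+\frac{k^2}N\Big\}.$$
*A polynomial-time estimator has squared error $\lessapprox\Psi$ w.h.p. Under Assumption 3 and $Lk^2\le p\le L^{O(1)}$, none attains $p^{-\varepsilon}\Psi$ for any $\varepsilon>0$.*

### 4.3 Comparison to GART and Trans-Lasso

Up to logarithms, the bound for GART is $\min\{k/n,\ \alpha+L/n+k/N\}$ (Xiong, Guo and Cai, 2023, Corollary 2). This equals $\Psi_{\mathcal M}$ when $k\ge\sqrt N$ or $m\le\sqrt L$. GART is therefore optimal among efficient methods in those regimes. When $k\ll\sqrt N$ and $m\gg\sqrt L$, Theorem 1 reduces its source term by the factor $\min\{m/\sqrt L,N/k^2\}$.

On $\mathcal T(m,0)$, the rate that Trans-Lasso obtains under separation is $1/n+k/(mN)$, again up to logarithms. By Proposition 1, exhaustive search obtains it without separation when $N\ge nL$. By Theorem 3, efficient methods in general cannot. Some additional condition on the sources is thus necessary for an efficient method to have this guarantee.

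For example, take $p=N^2$, $n=N^{0.8}$, $k=N^{0.6}$, $L=N^{0.2}$, $m=L/64$ and $\alpha=h=0$. The target-only rate is $N^{-0.2}$. The optimal polynomial-time rate is $N^{-0.4}$ under source mixing and $N^{-0.5}$ with informative sources. Exhaustive search achieves $N^{-0.6}$ in both models.

## 5 Discussion

Source mixing is a weaker assumption than the existence of informative sources, and the results identify its computational price. Sources that resemble the target can be pooled efficiently well beyond $k=\sqrt N$. Sources that resemble it only on average cannot.

The rates are determined up to subpolynomial factors. The lower bound requires $L$ to grow polynomially, so it does not address constant-factor gains from a few sources. The upper bounds use Gaussian designs and equal source sizes. We leave open the informative-source problem when $L>k$ or $N<k\sqrt L$, and both problems when $p<Lk^2$.

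# Supplementary Materials

## A Proofs

Sections A.1–A.3 prove the theorems. Section A.4 proves the lemmas, the proposition and the corollary. Whenever a fresh fold is used, we condition on all earlier folds.

We use the following standard fact. Under Assumption 1, a sample of size $n'\ge Ck\log p$ satisfies the restricted eigenvalue condition w.h.p. (Raskutti et al., 2010), and the Lasso has squared error $\lesssim k\log p/n'$ (Bickel et al., 2009). Keeping the $k$ largest entries at most doubles the distance to a $k$-sparse vector. Hence $u_l=b^{(l)}-\check b^{(l)}$ satisfies, w.h.p.,
$$\|u_l\|_0\le2k,\qquad\|u_l\|^2\le k\mu^2\le1. \tag{3}$$

### A.1 Proof of Theorem 1

**Lemma 1.** *Consider $n'$ observations from one model satisfying Assumption 1, with coefficient $b$.*

*(a) Let $\mathcal V$ and a decomposition $b=w+\delta+e$ with $w\in\mathcal V$ be fixed. Then w.h.p.*
$$\min\{\|\mathrm{Fit}(\mathcal V)-b\|^2,1\}\lesssim r:=\frac{\dim\mathcal V+\log p}{n'}+\lambda\|\delta\|_1+\|e\|^2 .$$

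*(b) Selection among $K$ fixed vectors $\theta$, with $\log(Kp)\le cn'$ for a small constant $c$, has squared error $\lesssim\min_\theta\|\theta-b\|^2+\log(Kp)/n'$ w.h.p.*

The target Lasso has squared error $\lesssim k\log p/n\le1$. The truncation in (a) is therefore harmless in the target step.

**Lemma 2.** *For fixed $J$ with $|J|\le d\le\nu$, program (1) is feasible w.h.p.*

Let $\gamma$ be the weight vector in the definition of $\mathcal M(m,\alpha)$. By (3), $\|(\check B-B)\gamma\|^2\lessapprox k/N$. If $k^2\log^{C_0}p>N$, this and Lemma 1 with $\delta=0$ prove the theorem. Otherwise $k\mu\le1/2$ and $d\le k^2\le\nu$, and by the same lemma it suffices to show that
$$\|(\widehat B-B)\gamma\|^2\lessapprox\frac{k\sqrt L}N\|\gamma\|^2+\frac{k^3}{N^2}. \tag{4}$$

**Bias on a block.** We have $\tilde u_l=(u_l)_J+Au_l+Z^\top\epsilon/\nu$. Put $\eta=2k\mu^2$. By (3), $\|u_l\|_1^2\le2k^2\mu^2$, so (1) gives
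$$\|Au_l\|_\infty\le\eta,\qquad\|Au_l\|^2\le\mu^2(d+2k\sqrt d)\,k\mu^2\le k\eta^2\le k\mu^2. \tag{5}$$

**Accuracy of screening.** Fix a round. Put $a_{lj}=u_{lj}+(Au_l)_j$ and $q_j=\sum_la_{lj}^2$. Given the designs, the variables $\tilde u_{lj}$ are Gaussian and independent over $l$. Their means are $a_{lj}$ and their variances are $\sigma_l^2\|Z_{lj}\|^2/\nu^2\lesssim1/\nu$.

W.h.p. $|\hat\sigma_l^2-\sigma_l^2|\lesssim k\mu^2+\mu\lesssim1/k$. Since $L\le k$, estimating the variances changes $Q_j$ by $O(1/\nu)$. Gaussian and chi-square tail bounds now give, w.h.p.,
$$|Q_j-q_j|\le C\mu\sqrt{q_j}+C\sqrt L\mu^2\le(q_j+t)/2 .$$
Consequently,
$$Q_j\ge t\ \Rightarrow\ q_j\ge t/3,\qquad\qquad Q_j<t\ \Rightarrow\ q_j<3t. \tag{6}$$

**Number of rounds.** By (3) and (5), the sum of $q_j$ over a block is at most $4Lk\mu^2$. By (6), at most $12Lk\mu^2/t\le d/4$ coordinates of the block survive. There are at most $2|J|/d$ blocks, so each round at least halves $|J|$. The loop ends within $\log_2p$ rounds.

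**Error on the final set $J$.** By (5) and convexity, the weighted bias has squared norm at most $k\eta^2$. The weighted noise is Gaussian with covariance $\preceq C\|\gamma\|^2\mathbf I/\nu$. The squared error on $J$ is therefore $\lesssim k\eta^2+\|\gamma\|^2(d+\log p)/\nu$ w.h.p.

**Error outside $J$.** Here the error is $-\sum_l\gamma_lu_l$. Put $\bar u_{lj}=u_{lj}\mathbb I(|u_{lj}|>2\eta)$. Then $\|u_l-\bar u_l\|^2\le8k\eta^2$ by sparsity. In the round that discarded $j$, we had $|\bar u_{lj}|\le2|a_{lj}|$ by (5), so $\sum_l\bar u_{lj}^2\le12t$ by (6). The Cauchy–Schwarz inequality and (3) give
$$\sum_{j\notin J}\Big(\sum_l\gamma_l\bar u_{lj}\Big)^2\le12t\sum_j\ \sum_{l:\,u_{lj}\ne0}\gamma_l^2\le24\,kt\,\|\gamma\|^2 .$$
Since $kt\lessapprox k\sqrt L/N$ and $k\eta^2\lessapprox k^3/N^2$, this proves (4). ∎

### A.2 Proof of Theorem 2

Fix a set $\mathcal A$ of exactly $m$ informative sources. Put $\gamma=\mathbf 1_{\mathcal A}/m$, and let $S$ be the support of $\beta^*$. Let $f_l$ be the population least squares coefficient of source $l$ on its current set $I_l$. Define
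$$g_l=\Sigma^{(l)}(b^{(l)}-f_l),\qquad D_l=(b^{(l)}-f_l)^\top\Sigma^{(l)}(b^{(l)}-f_l).$$
The vector $g_l$ vanishes on $I_l$, and $f_l$ vanishes off $I_l$. Hence
$$D_l=\sum_{j\notin I_l}g_{lj}b_j^{(l)},\qquad\|b^{(l)}_{I_l^c}\|^2\le\kappa D_l. \tag{7}$$
Initially $D_l\le\kappa k\mu^2$, by (3). Suppose that a round adds the set $F_l$, and mark updated quantities with $+$. Comparing $f_l^+$ with $f_l+(g_l)_{F_l}/\kappa$ gives
$$D_l^+\le D_l-\|(g_l)_{F_l}\|^2/\kappa. \tag{8}$$

**Accuracy of screening.** Assume inductively that $|I_l|\le\nu/2$. The population residuals of $X_j$ and $Y$ on $X_{I_l}$ are jointly Gaussian and independent of $X_{I_l}$. They have bounded variances and covariance $g_{lj}$. By rotation invariance, $\hat g_{lj}$ is distributed as an average of $\nu-|I_l|$ independent copies of their product.

Take $s=\lceil C\log p\rceil$. Bernstein's inequality shows that the centered errors $\hat g_{lj}-g_{lj}$ have $L_s$-norm at most $\mu/3$. In particular, they are at most $\mu$ in absolute value w.h.p. For independent centered variables, the Marcinkiewicz–Zygmund inequality gives $\|\sum_l\xi_l\|_{L_s}\lesssim(s\sum_l\|\xi_l\|_{L_s}^2)^{1/2}$. Put $q_j=\sum_lg_{lj}^2$, and apply this to the linear and product terms of $Q_j-q_j$. We obtain, w.h.p.,
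$$|Q_j-q_j|\le C\sqrt{\log p}\,\big(\mu\sqrt{q_j}+\sqrt L\mu^2\big)\le(q_j+t)/2 .$$
Thus (6) holds again.

**Size of the sets.** A coordinate added by the rule $|\hat g_{lj}|\ge2\mu$ has $g_{lj}^2\ge\mu^2$. Summing (8) over rounds shows that each source has at most $\kappa^2k$ such additions. A coordinate added by the rule $Q_j\ge t$ has $q_j\ge t/3$. Summing (8) over rounds and sources shows that there are at most $3\kappa^2Lk\mu^2/t$ of these. Hence $|I_l|\le Cd\le\nu/2$, which closes the induction.

**Decay of the bias.** We adapt the usual analysis of fully corrective greedy selection (Shalev-Shwartz et al., 2010). Let $l\in\mathcal A$. Outside $I_l^+$ we have $|g_{lj}|\le3\mu$, and $\|b^{(l)}_{S^c}\|_1\le h$. So (7) gives
$$D_l\le\sqrt{\kappa D_l}\,\Big(\|(g_l)_{F_l}\|^2+\|(g_l)_{S\setminus I_l^+}\|^2\Big)^{1/2}+3\mu h .$$
It follows that $D_l\le\kappa\|(g_l)_{F_l}\|^2+\kappa\|(g_l)_{S\setminus I_l^+}\|^2+6\mu h$. Substituting in (8),
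$$D_l^+\le(1-\kappa^{-2})D_l+\|(g_l)_{S\setminus I_l^+}\|^2+6\mu h .$$
Any $j\notin I_l^+$ has $q_j<3t$, so the middle terms sum over $l$ to at most $3kt$. After $\lceil C\log p\rceil$ rounds,
$$\frac1m\sum_{l\in\mathcal A}D_l\lesssim\frac{kt}m+\mu h. \tag{9}$$

**Noise in Step 3.** Let $E$ have columns $\hat b^{(l)}-f_l$. Given the selected design columns, these are independent centered Gaussian vectors. Their covariances have norm $\lesssim1/\nu$ and trace $\lesssim d/\nu$, w.h.p. For a fixed unit vector $v$, it follows that $\|Ev\|^2\lesssim(d+x)/\nu$ with probability at least $1-e^{-x}$. A $1/2$-net of the unit sphere in $\mathbb R^L$ gives, w.h.p.,
$$\|E\|^2\le C(d+L+\log p)/\nu\le kt .$$
Write $\widehat B=[\hat b^{(1)},\dots,\hat b^{(L)}]$. Together with (9), this yields $\|(\widehat B-B)\gamma\|^2\lesssim kt/m+\mu h$.

**The provisional targets.** Each column of $M_i-E$ has norm at most $\|f_l-b^{(l)}\|+\|u_l\|+2\sqrt k\mu\lesssim\sqrt k\mu$. By Weyl's inequality,
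$$\dim\mathcal V_i\le1+\|M_i-E\|_F^2/(kt)\lesssim\sqrt L .$$
Take $i\in\mathcal A$. By (3), $b^{(l)}-b^{(i)}$ is feasible in Step 4, so $\|\delta_{li}\|_1\le2h$ for $l\in\mathcal A$. Write
$$b^{(i)}=\big(\check b^{(i)}+M_i\gamma\big)+\Big(\sum_l\gamma_l\delta_{li}+b^{(i)}-B\gamma\Big)+(B-\widehat B)\gamma .$$
The first term is within $2\sqrt{kt/m}$ of $\mathcal V_i$. The second has $\ell_1$-norm at most $4h$. Lemma 1(a) and $m\le k$ therefore give
$$\min\{\|\theta_i-b^{(i)}\|^2,1\}\lessapprox\frac{\sqrt L}N+\frac{k\sqrt L}{mN}+\frac h{\sqrt N}\lesssim\frac{k\sqrt L}{mN}+\frac h{\sqrt N}.$$
Also $\|\check b^{(i)}-b^{(i)}\|^2\lessapprox k/N$. Let $\theta$ be whichever of $\theta_i$ and $\check b^{(i)}$ is closer to $b^{(i)}$. In the target step, apply Lemma 1(a) with $w=\theta$, $\delta=\beta^*-b^{(i)}$ and $e=b^{(i)}-\theta$. Lemma 1(b) completes the proof. ∎

### A.3 Proof of Theorem 3

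Define
$$\psi_1=\frac kN\min\Big\{1,\frac{\sqrt L}m\Big\},\qquad\psi_2=\frac kN\min\Big\{1,\frac{k^2}N\Big\}.$$
Then
$$\Psi_{\mathcal M}\le\min\{\alpha,k/n\}+L/n+\psi_1+\psi_2,\qquad\Psi_{\mathcal T}\le1/n+\min\{h/\sqrt n,k/n\}+\psi_1 .$$
Along a subsequence, one term in each sum is always the largest. It therefore suffices to rule out $4p^{-\varepsilon}$ times each term.

#### The statistical terms

Take identity covariances and unit noise. Fix the sources, and let $\beta^*$ range over $\{0,\omega\}^s\times\{0\}^{p-s}$ with $n\omega^2\le1/100$. Neighboring laws are within $0.05$ in total variation. By Assouad's lemma, any estimator has maximal expected Hamming error at least $0.4s$. An estimator attaining $s\omega^2/40$ would, after rounding, have expected Hamming error at most $0.19s$. So no estimator attains $s\omega^2/40$.

We use the following choices, with $\omega^2=1/(100n)$ unless stated otherwise.

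- For $\min\{\alpha,k/n\}$, all sources are zero, $s=k$, and $\omega^2=\min\{\alpha/k,1/(100n)\}$.
- For $L/n$, take $s=\lfloor L/2\rfloor$ and $b^{(l)}=L\omega\mathbf 1_{\{l\}}$ for $l\le s$, with the other sources zero. Every vertex is a mixture with weights at most $2/L$.
- For $1/n$, take $s=1$ and split the sources evenly between the two vertices.
- For $\min\{h/\sqrt n,k/n\}$ we may assume $h\sqrt n\ge1$. All sources are zero and $s=\min\{k,\lfloor h\sqrt n\rfloor\}$.

#### Tools for the reductions

Put $\rho=\lceil\log p\rceil^{-2}$. A *Gaussian copy* is an $n_1\times n_2$ matrix equal to $\rho\mathbf 1_{R_1}\mathbf 1_{R_2}^\top$ plus independent standard Gaussian entries.

**Lemma 3.** *Let $n_i\le p^{O(1)}$, $s_i\ge p^{\Omega(1)}$ and $s_i=o(\sqrt{n_i})$ for $i=1,2$. Suppose that a polynomial-time procedure maps three independent Gaussian copies to a list of vectors. Suppose that, for every $R_1,R_2$, with probability at least $1/2$ some listed vector has cosine at least $1/2$ with $\mathbf 1_{R_1}$ or $\mathbf 1_{R_2}$. Then Assumption 3 fails.*

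**Lemma 4.** *Let $G$ equal an unknown matrix $\Theta$ plus independent standard Gaussian entries. Let $\Lambda$ be diagonal with $2\sqrt{N'}\|\Lambda\|+\|\Lambda\|_F\le1$. From $G$ one can generate in polynomial time, up to total variation $e^{-N'/2}$, $N'$ independent copies of*
$$(U,\ \Theta^\top\Lambda U+W),$$
*where $U$ and $W$ are independent standard Gaussian vectors.*

Write $P_v$ for the law of $Y\sim\mathcal N(0,1)$ and $X=Yv+W$, with $W$ an independent standard Gaussian vector. This is a Gaussian linear model with
$$\Sigma=\mathbf I+vv^\top,\qquad b=\frac v{1+\|v\|^2},\qquad\sigma^2=\frac1{1+\|v\|^2}. \tag{10}$$

In both reductions, we pad the covariates to dimension $p$ with independent standard Gaussians. Fix $\zeta\in(0,\varepsilon/4)$ so small that $\sqrt L\ge p^{2\zeta}$, which is possible by (2). We will use that $\|\hat\beta-\beta^*\|\le\|\beta^*\|/2$ forces a cosine above $1/2$. This remains true after restricting $\hat\beta$ to any set of coordinates that contains the support of $\beta^*$.

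#### The term $\psi_1$

Take
$$n_1=L,\qquad n_2=k^2,\qquad s_1=\lfloor\sqrt L\,p^{-\zeta}\rfloor,\qquad s_2=\lfloor kp^{-\zeta}\rfloor .$$
Let $T\ge1$ be the least power of two with $Ts_1\ge4m$. Then $Ts_1\le L/8$ and $1/T\ge\min\{1,s_1/(8m)\}$.

**Sources.** Randomly permute the rows of the first copy and cut them into blocks of size $T$. Replace leftover rows by pure noise. Multiply each block by the orthogonal matrix $T^{-1/2}H_T$, where $H_T$ is the Sylvester–Hadamard matrix. Given the permutation, the rows are independent. Row $l$ has law $\mathcal N(\xi_l\rho T^{-1/2}\mathbf 1_{R_2},\mathbf I)$ for an integer $\xi_l$.

A given planted row is left over, or shares its block with another planted row, with probability at most $Ts_1/L\le1/8$. By Markov's inequality, with probability at least $3/4$ there are at least $s_1/2$ blocks with exactly one planted row. At least half of the entries in each column of $H_T$ equal $1$. On this event, at least $Ts_1/4\ge m$ rows have $\xi_l=1$.

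The probability that some block has at least $\log p$ planted rows is at most $L8^{-\log p}=o(1)$. We may thus also assume that $|\xi_l|\le\log p$ for all $l$.

Apply Lemma 4 to each row with $\Lambda=1/(4\sqrt N)$. This gives $N$ observations from $P_{\xi_lv}$ for source $l$, where
$$v=\frac{\rho}{4\sqrt{NT}}\mathbf 1_{R_2}.$$

**Target.** For each row $i$ of the second copy, apply Lemma 4 with $\Lambda=1/(4\sqrt{NT})$ to generate a candidate target sample. If $i\in R_1$, its law is $P_v$. In that case (10) shows that the instance belongs to $\mathcal T(m,0)$, which is contained in both classes. Moreover,
$$\|\beta^*\|^2\asymp\frac{\rho^2s_2}{NT}\gtrapprox p^{-2\zeta}\psi_1 .$$

Run the estimator for every $i$, and list the first $n_2$ coordinates of each output. Suppose that it attains $4p^{-\varepsilon}\psi_1$. Then the list meets the condition of Lemma 3 with probability at least $0.75\cdot0.9-o(1)>1/2$. This contradicts Assumption 3.

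#### The term $\psi_2$

Put $L'=\lfloor L/4\rfloor$ and take
$$n_1=k^2,\qquad n_2=(L'k)^2,\qquad s_1=\lfloor kp^{-\zeta}\rfloor,\qquad s_2=L's_1 .$$
Randomly divide the columns into $L'$ groups of size $L'k^2$. Let $v_g\in\{0,1\}^{L'k^2}$ indicate the planted columns in group $g$, and let $c_g=\|v_g\|^2$. By hypergeometric tail bounds, $s_1/2\le c_g\le2s_1$ for all $g$ with probability $1-o(1)$.

**Sources.** Set
$$a=\frac\rho{8\sqrt N},\qquad\tau=\frac\rho{8\sqrt{N+k^2}} .$$
Guess a row $i\in R_1$, and place row $i$ of the second copy above the first copy. Within group $g$, the resulting matrix has mean $\rho\,(1,\mathbf 1_{R_1}^\top)^\top v_g^\top$.

Apply Lemma 4 to this matrix with $N'=2N$ and $\Lambda=\rho^{-1}\mathrm{diag}(a,\tau,\dots,\tau)$. Its condition holds because $2\sqrt{N'}\|\Lambda\|+\|\Lambda\|_F\le3\sqrt2/8$. We obtain $2N$ copies of $(Y,U,V)$, where $(Y,U,W)$ is standard Gaussian and
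$$V=\big(aY+\tau\mathbf 1_{R_1}^\top U\big)v_g+W .$$
Different groups are independent, since they use disjoint columns.

The pair $\big(Y,\ V-\tau(\mathbf 1_{R_1}^\top U)v_g\big)$ has law $P_{av_g}$ and is independent of $U$. By (10),
$$\mathbb E[Y\mid U,V]=\frac a{1+a^2c_g}\big(v_g^\top V-\tau c_g\mathbf 1_{R_1}^\top U\big).$$
Form one source from the first $N$ observations, with covariates $(-U,V)$. Form another from the remaining $N$, with covariates $(-U,-V)$. Their coefficients are
$$\frac a{1+a^2c_g}\big(\tau c_g\mathbf 1_{R_1},\ \pm v_g\big).$$

These sources satisfy Assumption 1. Their dimension is $(1+L')k^2\le p$, their sparsity is at most $3s_1\le k$, and their noise variance is at most one. Their covariances tend to the identity because $(a^2+\tau^2s_1)c_g\to0$.

The second blocks cancel in pairs. The average of the $2L'$ coefficients is therefore $(\bar\omega\mathbf 1_{R_1},0)$, where
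$$\bar\omega\ge\omega:=a\tau s_1/4 .$$
Let the other $L-2L'$ sources be standard Gaussian noise, with coefficient zero.

**Target.** Guess a column $j\in R_2$ of the third copy. Its law is $\mathcal N(\rho\mathbf 1_{R_1},\mathbf I)$. Since $\omega\le a$, Lemma 4 with $\Lambda=\omega/\rho$ turns its transpose into $n$ observations from $P_{\omega\mathbf 1_{R_1}}$. After padding, the target coefficient is
$$\beta^*=\frac{\omega}{1+\omega^2s_1}(\mathbf 1_{R_1},0).$$
This lies on the segment between zero and $(\bar\omega\mathbf 1_{R_1},0)$. It is thus a mixture of the sources with all weights at most $4/L\le1/m$, and the instance belongs to $\mathcal M(m,0)$. Finally,
$$\|\beta^*\|^2\asymp a^2\tau^2s_1^3\gtrapprox p^{-3\zeta}\frac{k^3}{N(N+k^2)}\asymp p^{-3\zeta}\psi_2 .$$

Run the estimator for all $n_1n_2$ guesses $(i,j)$, and list the first $n_1$ coordinates of each output. If it attains $4p^{-\varepsilon}\psi_2$, the list meets the condition of Lemma 3 with probability at least $0.9-o(1)$. This contradicts Assumption 3. ∎

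### A.4 Proofs of the lemmas, proposition and corollary

#### Proof of Lemma 1

(a) We may assume that $r$ is below a small constant. Put $z=\mathrm{Fit}(\mathcal V)-b$, $u=\hat\delta-\delta$ and $\xi=\mathbf X^\top\epsilon/n'$. Let $P$ project onto $\mathcal V$. Given $\epsilon$, the vector $\xi$ is Gaussian with covariance $\|\epsilon\|^2\Sigma/n'^2$. Hence, w.h.p.,
$$\|P\xi\|^2\lesssim r,\qquad\|(\mathbf I-P)\xi\|_\infty\le\lambda/2,\qquad\|\mathbf Xe\|^2/n'\lesssim r .$$
Comparing the objective at $(\hat w,\hat\delta)$ and at $(w,\delta)$ gives
$$\|\mathbf Xz\|^2/n'\le\|\mathbf Xe\|^2/n'+2\xi^\top(z+e)+4\lambda\|\delta\|_1-2\lambda\|u\|_1 .$$
Since $z+e-u\in\mathcal V$, we have $\xi^\top(z+e)=(P\xi)^\top(z+e)+((\mathbf I-P)\xi)^\top u$. Therefore
$$\|\mathbf Xz\|^2/n'+\lambda\|u\|_1\lesssim r+\sqrt r\,\|z\|. \tag{11}$$

Fix a small constant $c'$. If $\lambda\|u\|_1\ge c'\|z\|$, then (11) gives $\|z\|\lesssim r$, which suffices.

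Otherwise $z/\|z\|$ lies in the set $\mathcal K$ of unit vectors within $\ell_1$-distance $c'/\lambda$ of $\mathcal V+\mathbb Re$. Splitting a Gaussian vector along this subspace and its orthogonal complement bounds the Gaussian width:
$$\mathrm{width}(\mathcal K)\le\sqrt{\dim\mathcal V+1}+Cc'\sqrt{n'}.$$
The matrix deviation inequality (Vershynin, 2018, Section 9.1) gives, with probability at least $1-2e^{-x^2}$,
$$\sup_{v\in\mathcal K}\big|\|\mathbf Xv\|-\sqrt{n'}\|\Sigma^{1/2}v\|\big|\lesssim\mathrm{width}(\mathcal K)+x .$$
Take $x=c'\sqrt{n'}$. For small $c'$ and $r$, we obtain $\|\mathbf Xz\|^2/n'\gtrsim\|z\|^2$. Now (11) gives $\|z\|^2\lesssim r$.

(b) By a union bound, w.h.p. every listed $\theta$ satisfies
$$\|\mathbf X(\theta-b)\|^2/n'\asymp\|\theta-b\|^2,\qquad|\xi^\top(\theta-b)|\lesssim\|\theta-b\|\sqrt{\log(Kp)/n'}.$$
Comparing the residual sums of squares of the selected vector and the closest vector proves the claim. ∎

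#### Proof of Lemma 2

Let $\Omega=\Sigma^{-1}$ and take $Z=\mathbf X\Omega_{\cdot J}$. Its rows are $\mathcal N(0,\Omega_{JJ})$, so $\|Z\|^2\lesssim\nu$ w.h.p. Each entry of $A$ is an average of centered products of Gaussians, so $\|A\|_{\max}\le\mu$ w.h.p.

Regress $\mathbf X$ on $Z$ in the population. This gives $\mathbf X=Z\Omega_{JJ}^{-1}\mathbf I_{J\cdot}+\mathbf W$, where $\mathbf W$ is independent of $Z$ and has Gaussian rows with covariance $\Gamma\preceq\Sigma$. Thus
$$A=(Z^\top Z/\nu-\Omega_{JJ})\,\Omega_{JJ}^{-1}\mathbf I_{J\cdot}+Z^\top\mathbf W/\nu .$$
The first term has squared norm $\lesssim(d+\log p)/\nu$ w.h.p. With $P_Z$ the projection onto the columns of $Z$, it follows that
$$A^\top A\preceq\frac C\nu\Big((d+\log p)\mathbf I+\mathbf W^\top P_Z\mathbf W\Big).$$
The matrix $\mathbf W^\top P_Z\mathbf W$ is Wishart with $|J|$ degrees of freedom. Its mean is $|J|\Gamma\preceq\kappa d\,\mathbf I$. By Bernstein's inequality, its entries are within $C\sqrt d\log p$ of their means w.h.p. Let $H$ be $C/\nu$ times the centered matrix. For large constants, all constraints in (1) then hold with a constant-factor margin. ∎

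#### Proof of Lemma 3

We use the Gaussianization and cloning devices of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Put $K=\lceil\log p\rceil$, and let $\varphi$ be the standard normal density.

Replace each one in the input matrix by a draw from $\mathcal N(1/K,1)$. Replace each zero by a draw from the density proportional to $(2\varphi(x)-\varphi(x-1/K))_+$, using rejection sampling from $\varphi$. The discarded negative part is supported on $x>K\log2$ and has mass at most $e^{-cK^2}$. A fair bit is therefore mapped to $\mathcal N(0,1)$ with superpolynomially small total variation error.

Append $K^2-1$ matrices of pure noise. Mix the $K^2$ matrices by an orthogonal matrix whose first column is constant and positive. Up to total variation $o(1)$, this gives $K^2$ independent Gaussian copies under $H_1$, and pure noise under $H_0$.

Run the procedure on $K$ disjoint triples, and normalize all nonzero listed vectors. Take an unused copy $G$. Reject $H_0$ if, for some listed $v$, an entry of $Gv$ exceeds $\log p$; use $G^\top v$ when $v$ estimates $\mathbf 1_{R_1}$.

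Under $H_0$, these are polynomially many standard normal variables, so the rejection probability tends to zero. Under $H_1$, some $v$ has the required cosine with probability at least $1-2^{-K}$. For this $v$, a planted entry has mean at least $\rho\sqrt{\min\{s_1,s_2\}}/2\gg\log p$. The rejection probability then tends to one. ∎

#### Proof of Lemma 4

Draw standard Gaussian matrices $\mathbf U$ and $\mathbf W$ with $N'$ rows. The Chevet–Gordon inequality gives $\mathbb E\|\mathbf U\Lambda\|\le\sqrt{N'}\|\Lambda\|+\|\Lambda\|_F$. By Gaussian concentration, $\|\mathbf U\Lambda\|\le1$ with probability at least $1-e^{-N'/2}$. On this event, output $\mathbf U$ and
$$\mathbf U\Lambda G+(\mathbf I-\mathbf U\Lambda^2\mathbf U^\top)^{1/2}\mathbf W .$$
Given $\mathbf U$, this matrix is Gaussian with mean $\mathbf U\Lambda\Theta$ and independent entries of variance one. ∎

#### Proof of Proposition 1

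Let $\mathcal H_k$ keep the $k$ entries of largest magnitude. For a $k$-sparse $\beta$ and any $y$,
$$\|\mathcal H_k(y)-\beta\|\le2\max_{|J|\le2k}\|(y-\beta)_J\|. \tag{12}$$
Indeed, on the union $J$ of the two supports, $\mathcal H_k(y)$ is a best $k$-sparse approximation of $y_J$.

**Source mixing.** Each source finds $Z\in\mathbb R^{\nu\times p}$ whose columns have squared norm at most $C\nu$, and for which every submatrix of $Z^\top\mathbf X/\nu-\mathbf I$ with at most $2k$ rows and columns has squared norm at most $Ck\mu^2$. The choice $Z=\mathbf X\Sigma^{-1}$ is feasible w.h.p., by Bernstein's inequality and a net of the $2k$-sparse unit vectors.

Let $\widetilde B$ have columns $\check b^{(l)}+Z^\top(\mathbf Y-\mathbf X\check b^{(l)})/\nu$. For fixed $\gamma\in\Delta_L$, (3) and Gaussian tail bounds give, w.h.p.,
$$\max_{|J|\le2k}\big\|((\widetilde B-B)\gamma)_J\big\|^2\lesssim k^2\mu^4+k\mu^2\|\gamma\|^2 .$$
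Take a $p^{-2}$-net of $\Delta_L$ in $\ell_1$-norm, of size at most $(3p^2)^L$. It contains a point with $\|\gamma\|^2\le4/m$ and $\|B\gamma-\beta^*\|^2\le2\alpha+2p^{-2}$. Use the target to select among the vectors $\mathcal H_k(\widetilde B\gamma)$ indexed by the net. The bound follows from (12) and Lemma 1(b).

**Informative sources.** For every nonempty subset of sources, run the Lasso on their pooled first folds. An average of Gram matrices inherits their restricted eigenvalue bound. Thus a subset of $m$ informative sources gives squared error $\lessapprox k/(mN)$.

Let each source select among these fits on a second fold. By Lemma 1(b), the choice of an informative source has squared error $\lessapprox k/(mN)+L/N$. The target selects among the $L$ choices, at an additional cost $\lessapprox1/n$. ∎

#### Proof of Corollary 1

If $k^2\log^{C_0}p>N$, average the pilots. Otherwise follow Lee et al. (2017): debias each coordinate using (1) with $|J|=1$, average over the sources, and apply $\mathcal H_k$. By (5), each coordinate of the average has error $\lesssim\eta+\mu/\sqrt L$ w.h.p. The upper bound follows from (12).

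For the lower bound, note that $\Psi\le k/(LN)+\psi_2$. The term $k/(LN)$ follows from the Assouad argument in Section A.3, with identical sources and sample size $LN$. In the construction for $\psi_2$,
$$\bar b=(2L'/L)\,(\bar\omega\mathbf 1_{R_1},0).$$
This vector is $k$-sparse and has squared norm $\gtrapprox p^{-3\zeta}\psi_2$. The same application of Lemma 3 completes the proof. ∎
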